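# THE HOEFFDING PROJECTIONS OF THE U-PROCESS INDEXED BY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

The exact order of every Hoeffding projection of the U-process indexed by the convex subsets of $[0,1]^m$ is found, for fixed $m$ and observations whose density on $[0,1]$ is bounded above and away from zero. The first two projections satisfy the central limit theorem, and no other does. The expected supremum has order $n^{-3/2}(\log n)^{3/4}$ for the third projection and $n^{-2k/(k+1)}$ for the $k$th, $k\ge4$. As a by-product, the expected discrepancy of $n$ independent uniform points over the convex subsets of $[0,1]^3$ has order $n^{-1/2}(\log n)^{3/4}$. The proofs use a decomposition of convex sets by the sizes of the coordinates of their normals, moment inequalities for U-statistics and the ellipsoid theorem.

*AMS subject classifications.* Primary 60F17; secondary 60D05, 62E20.

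*Key words and phrases.* U-process, Hoeffding decomposition, convex sets, Rademacher chaos, generic chaining.

## 1. Introduction.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $[0,1]$. We assume throughout that $P$ has a density lying between two positive constants. Let $\mathscr C_m$ be the class of closed convex subsets of $[0,1]^m$. For a function $f$ of $m$ variables, $U_m^n(f)$ is the average of $f(X_{i_1},\dots,X_{i_m})$ over distinct indices not exceeding $n$, $S_mf$ is the symmetrization of $f$, and
$$\pi_{k,m}f(x_1,\dots,x_k)=(\delta_{x_1}-P)\cdots(\delta_{x_k}-P)P^{m-k}f.$$
Hoeffding's decomposition of the U-process indexed by $\mathscr C_m$ reads
$$U_m^n(I_C)-P^m(C)=\sum_{k=1}^m\binom mk\Pi_k^n(C),\qquad \Pi_k^n(C):=U_k^n(\pi_{k,m}S_mI_C).\tag{1.1}$$
The finite dimensional distributions of $n^{k/2}\Pi_k^n$ converge to those of a Gaussian chaos of order $k$ [Rubin and Vitale (1980)]. We ask for which $k$ this convergence holds in $l^\infty(\mathscr C_m)$, and how large $\Pi_k^n$ is when it does not.

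Arcones and Giné (1993) prove the law of large numbers for (1.1) for all $m$, and the central limit theorem (CLT) with Gaussian limit for $m=2$ (their Example 3.9 and Proposition 4.7). They also show that all the projections of a VC class satisfy the CLT. Their degenerate theory does not reach convex sets. It rests on the integral of the power $m/2$ of the $L_2$ entropy, and for $\mathscr C_m$ that integral diverges whenever $m\ge2$.

The explicit maximal inequalities of Sherman (1994) and Minsker and Yao (2026) concern Euclidean classes, which $\mathscr C_m$ is not for $m\ge2$. Since convex sets meet lines in intervals, the work of Livni and Mansour (2019) and Holzman, Moran and Shlimovich (2026) yields the order $n^{-1/2}$ for the whole sum (1.1). It does not separate the terms.

We show that the CLT holds for $k\le2$ and fails for $k\ge3$, whatever $m\ge k$ is. More precisely,
$$E\sup_{C\in\mathscr C_m}|\Pi_k^n(C)|\asymp r_k(n):=\begin{cases}n^{-k/2},&k=1,2,\\ n^{-3/2}(\log n)^{3/4},&k=3,\\ n^{-2k/(k+1)},&k\ge4.\end{cases}\tag{1.2}$$

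The closest earlier results concern the empirical measure of $N$ independent uniform points in $[0,1]^k$. Over $\mathscr C_k$ it satisfies the CLT for $k=2$ [Bolthausen (1978)]. For $k\ge4$ its discrepancy has order $N^{-2/(k+1)}$ [Schmidt (1975), Stute (1977), Kur, Dagan and Rakhlin (2019), Han (2021)]. For $k=3$, Dudley (1982) showed that a logarithmic factor with exponent essentially at least $1/2$ appears, while chaining gives the exponent $1$. We obtain $3/4$ in this case too, a fact we have not found in the literature. The exponent $3/4$ is known for lower layers in the plane [Shor (1986), Leighton and Shor (1989)], and our treatment of the logarithm adapts the approach to that result in Talagrand (2021), Chapter 4.

Thus (1.2) says that the $k$th projection is as small as if the $n^k$ points $(X_{i_1},\dots,X_{i_k})$ were independent. Two things stand in the way of a proof by entropy. For $k\ge3$ the relevant entropy is much larger than the number of random variables. Also, a set of volume zero may contain $n^{k-1}$ of the points. We cut the boundary of a convex set into thin plates, in most of which the points do behave independently. Where the boundary is nearly parallel to an axis, the plates are made longer, and so fewer.

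Section 2 collects inequalities. Section 3 studies convex sets in a random grid, and Section 4 constructs the plates. Section 5 contains the upper bounds and the CLT, and Section 6 the lower bounds and the proof of (1.2). The rest of this section reduces the problem to a Rademacher chaos.

Fix $k$ and put $N=n^k$. Let $X_i^{(j)}$ be uniform on $[0,1]$ and let $\varepsilon_i^{(j)}$ be random signs, all independent. Set
$$Z(f)=Z_n(f)=\sum_{i_1,\dots,i_k\le n}\varepsilon^{(1)}_{i_1}\cdots\varepsilon^{(k)}_{i_k}f\big(X^{(1)}_{i_1},\dots,X^{(k)}_{i_k}\big),\qquad Z(C)=Z(I_C).\tag{1.3}$$
The $N$ points in (1.3) form the *grid*. We write $\#D$ for the number of grid points in $D$, and $|D|$ for its volume. As usual, $\|\cdot\|_{\mathscr F}$ is the supremum norm over $\mathscr F$, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. All the classes that occur have Borel parametrizations, so their suprema are universally measurable.

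The positive constants $c$, and those implied by $\lesssim$ and $\asymp$, depend only on $k$, $m$ and $P$ and may change at each occurrence. We take $n$ large, and $L_n$ stands for a factor $(\log n)^c$. Finally,
$$\Psi_k(t)=t^{1/2}\quad(k\le2),\qquad\Psi_3(t)=t^{1/2}(\log t)^{3/4},\qquad\Psi_k(t)=t^{(k-1)/(k+1)}\quad(k\ge4),$$
$$\delta=\frac1{5(k+1)},\qquad\tau=n^{-1/(k+1)}=n^{-5\delta}.$$

**PROPOSITION 1.1.** *There are integers $n'\asymp n$ and $n''\asymp n$ such that:*

(a) *For every uniformly bounded class $\mathscr F$ on $[0,1]^k$,*
$$\big\|\,\|U_k^n\circ\pi_{k,k}\|_{\mathscr F}\big\|_2\lesssim n^{-k}\big\|\,\|Z_{n'}\|_{\mathscr F}\big\|_2.$$

(b) *For $m\ge k$, $E\|\Pi_k^n\|_{\mathscr C_m}\gtrsim n^{-k}E\|Z_{n''}\|_{\mathscr C_k}$.*

PROOF. Let $Z^\mu_n$ denote (1.3) when $X^{(j)}_i$ has law $\mu_j$, on any space. If $\mu_j\le\beta\nu_j$ for all $j$ and $n'\ge\beta n$, then for $p\ge1$,
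$$E\|Z_n^\mu\|_{\mathscr F}^p\le2^kE\|Z^\nu_{n'}\|^p_{\mathscr F}.\tag{1.4}$$
Indeed, $\nu_j$ is a mixture giving weight $1/\beta$ to $\mu_j$. With probability at least $2^{-k}$, each of the $k$ samples contains $n$ draws from that component. Jensen's inequality in the signs removes the other draws.

Take disjoint blocks $T_1,\dots,T_k\subset\{1,\dots,n\}$ of size $n_0=\lfloor n/k\rfloor$ and an independent copy $\{X_i'\}$ of the sample. With sums over $T_1\times\dots\times T_k$, let
$$W(f)=\sum\pi_{k,k}f(X_{i_1},\dots,X_{i_k}),\qquad W'(f)=\sum(\delta_{X_{i_1}}-\delta_{X'_{i_1}})\cdots(\delta_{X_{i_k}}-\delta_{X'_{i_k}})f.$$
Then $W=E(W'\mid X)$, and $W'$ is a signed sum of $2^k$ copies of $W$. Inserting random signs does not change the law of $W'$, and turns it into a signed sum of $2^k$ copies of $Z^P_{n_0}$. Since $U_k^n\circ\pi_{k,k}$ is the average of $n_0^{-k}W$ over the permutations of the sample, (a) follows from (1.4).

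For (b), let $E_j$ integrate out the block $T_j$. For symmetric $f$, the operator $\prod_j(\mathrm{Id}-E_j)$ takes $U_k^n(\pi_{k,k}f)$ to $\binom nk^{-1}W(f)$. Hence $E\|W'\|\lesssim n^kE\|U_k^n\circ\pi_{k,k}\|$ over any class of symmetric functions.

Choose disjoint closed intervals $A_0,\dots,A_k\subset[0,1]$ of positive length, and let $f=S_kI_D$ with $D\subset A_1\times\dots\times A_k$ closed and convex. Then
$$U^n_k(\pi_{k,k}f)=\binom mk\Pi_k^n(D\times[0,1]^{m-k}).$$
Apply (1.4) to the randomized $W'$, with $\nu_j=P^2$ and $\mu_j$ uniform on $A_j\times A_0$. Under these laws $\mu_j$, the kernel of $W'$ equals $I_D(X_{i_1},\dots,X_{i_k})/k!$. Rescaling the intervals gives (b). □

## 2. Preliminaries.

For $J\subset[k]=\{1,\dots,k\}$, let $V_J(D)$ be $n^{|J|}$ times the supremum of the $|J|$-dimensional volumes of the sections of $D$ parallel to $\mathbb R^J$. Put $V_\varnothing=1$ and $V(D)=\max_JV_J(D)$. Call $J$ *proper* if it is neither empty nor $[k]$, and let
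$$\Gamma(D)^2=\max_{J\text{ proper}}\max\{1,\ V_J(D),\ V_J(D)V_{J^c}(D)\}.$$

**PROPOSITION 2.1.** *If $k\ge2$, $|f|\le I_D$ and $q\ge2$, then*
$$\|Z(f)\|_q\lesssim q^kV(D)^{1/2}\tag{2.1}$$
*and*
$$\|Z(f)\|_q\lesssim\Big(qN\int f^2\Big)^{1/2}+q^k\Gamma(D).\tag{2.2}$$

PROOF. For a partition $\mathcal P$ of $J$ and fixed $x_{J^c}$, let $\|f\|_{\mathcal P}$ be the supremum of $\int f\prod_{I\in\mathcal P}h_I(x_I)\,dx_J$ over functions $h_I$ of $L_2$ norm one. The moment inequality of Adamczak (2006) for decoupled canonical U-statistics gives
$$\|Z(f)\|_q\lesssim\sum_{J\subset[k]}\sum_{\mathcal P}q^{k-|J|+|\mathcal P|/2}\,n^{|J|/2}\sup_{x_{J^c}}\|f\|_{\mathcal P}.$$
By Cauchy–Schwarz, $n^{|J|}\|f\|_{\mathcal P}^2\le V_J(D)$. If $J=[k]$ and $\mathcal P$ has a proper block $I$, Schur's test gives $N\|f\|^2_{\mathcal P}\le V_I(D)V_{I^c}(D)$. Both bounds follow. □

For a finite pseudometric space $(T,d)$, recall that
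$$\gamma_2(T,d)=\inf\max_{t\in T}\sum_{j\ge0}2^{j/2}d(t,T_j),$$
where the infimum is over $T_j\subset T$ with $\operatorname{card}T_0=1$ and $\operatorname{card}T_j\le2^{2^j}$. We use the following standard form of chaining [compare Dirksen (2015)].

**PROPOSITION 2.2.** *Let $1\le r\le k$, $2\le p\le H$, $\operatorname{card}T\le e^H$ and $\operatorname{diam}T\lesssim1$. Suppose that*
$$\|Y_t-Y_{t'}\|_q\le\alpha q^{1/2}d(t,t')+\beta q^r\qquad\text{for all }q\ge2.$$
*Then, for $t_0\in T$,*
$$\big\|\max_t|Y_t-Y_{t_0}|\big\|_p\lesssim\alpha\big(\gamma_2(T,d)+p^{1/2}\big)+\beta H^r.$$

PROOF. Take optimal sets $T_j$, stopping with $T_j=T$ as soon as $2^j\ge2H$. Let $2^{j_0}\le p<2^{j_0+1}$. Join $t_0$ to $t$ through the points nearest to $t$ in $T_{j_0},T_{j_0+1},\dots$. There are at most $2^{2^{j+1}}$ links ending at level $j$. Divide the increment along each of them by the assumed bound with $q=2^{j+3}$, and let $\xi$ be the largest quotient in absolute value. By Markov's inequality, $\Pr\{\xi>x\}\le2x^{-3p}$ for $x\ge2$. So $\|\xi\|_p\lesssim1$, and it remains to sum along the chain. □

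Bronshtein's (1976) theorem [see also Dudley (1984), Section 7.3] says that the convex subsets of $[0,1]^k$ can be covered by $\exp(c\epsilon^{-(k-1)/2})$ brackets of volume $\epsilon$. A convex set $R$ with $|R|\lesssim v$ lies in a parallelepiped of volume $\lesssim v$. Its convex subsets are therefore covered by $\exp(c\epsilon^{-(k-1)/2})$ brackets of volume $\epsilon v$.

**PROPOSITION 2.3.** *Let $R\subset\mathbb R^k$ be bounded and convex, with $|R|\lesssim v$. Let $T$ consist of at most $e^H$ convex subsets of $R$, $H\ge2$, and let $d(C,D)=(|C\triangle D|/v)^{1/2}$. Then*
$$\gamma_2(T,d)\lesssim(\log H)^{3/4}\quad\text{if }k=3,\qquad\gamma_2(T,d)\lesssim H^{1/2-1/(k-1)}\quad\text{if }k\ge4.$$

PROOF. We may take $R=[0,1]^k$ and $v=1$, with the sets in $T$ closed and nonempty. Bronshtein's theorem gives sets $T_j$ with $d(t,T_j)\lesssim2^{-j/(k-1)}$, which settles $k\ge4$.

Let $k=3$. Write $d_C$ for the distance to $C$, and $C'=\{d_C\le4\}$. The map $x\mapsto x+4\nabla d_D(x)$, defined outside $D$, does not decrease distances, because $d_D$ is convex. It sends $C\setminus D$ into $C'\setminus D'$. Hence
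$$|C\triangle D|\le|C'\triangle D'|\lesssim\|\varrho_C-\varrho_D\|_{L_2(S^2)},$$
where $\varrho_C$ is the radial function of $C'$.

The set $C'$ lies between the balls of radii $2$ and $6$ about the origin. Thus $\langle\nabla d_C(x),x\rangle\ge2$ on $\partial C'$, and $\nabla d_C$ is uniformly Lipschitz near $\partial C'$. By the implicit function theorem, the functions $\varrho_C$ have uniformly bounded second derivatives. The $i$th eigenvalue of the Laplacian on $S^2$ is of order $i$, so they lie in an ellipsoid of $L_2(S^2)$ with semiaxes $c/i$.

The ellipsoid theorem [Talagrand (2021), Section 4.1] provides partitions of such an ellipsoid, into one piece for $j=0$ and at most $2^{2^j}$ pieces for $j\geq1$, such that
$$\sup_t\sum_j\big(2^j\Delta_j(t)\big)^2\lesssim1.$$
Here $\Delta_j(t)$ is the diameter of the piece containing $t$. By Hölder's inequality, $\sum_{2^j\le4H}(2^j\Delta_j(t))^{1/2}\lesssim(\log H)^{3/4}$. □

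Two grid points *conflict* if they have the same index in some coordinate. A *matching* is a set of grid points without conflicts. A *sunflower of type $J\ne\varnothing$* is a set of grid points with equal indices outside $J$ and pairwise different indices in each coordinate of $J$. By Erdős and Rado (1960), any set of more than $k!\,r^k$ grid points contains a sunflower with $r$ points.

## 3. Convex sets in a random grid.

The first estimate is crude but holds for all orientations. Its counting part is of the kind given by Kim and Vu (2000); here it is needed simultaneously for all convex sets.

**PROPOSITION 3.1.** *With probability at least $1-n^{-2k}$ the following holds for every convex body $K$ symmetric about the origin and every convex $C$ contained in a translate of $K$. If $V(K)=V_I(K)$, then*
$$\#C\le L_nV(K),\qquad|Z(C)|\le L_nV(K)^{|I|/(|I|+1)}.$$

PROOF. We prove this for the subgrids and chaoses formed from every nonempty set of coordinates. Outside an event of probability $n^{-2k}$, all of them have two properties:

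(i) A convex set $C$ with $V(C)\le2^k$ contains at most $L_n$ grid points.

(ii) Every parallelepiped $Q$, with each face included or not, satisfies $|Z(Q)|\le L_n(\#Q)^{1/2}$.

For (ii), condition on the grid. Parallelepipeds have at most $n^c$ traces on it, and Bonami's (1970) inequality $\|\cdot\|_q\le q^{k/2}\|\cdot\|_2$ applies with $q=c\log n$.

For (i), let $r=\lceil\log n\rceil$. A sunflower of $r$ points and type $J$ in $C$ yields a matching of $r$ points in $[0,1]^J$ whose convex hull has volume at most $2^kn^{-j}$, where $j=|J|$. All these points lie in a fixed dilate of the simplex of largest volume that they span. The expected number of such matchings is therefore at most
$$\frac{n^{jr}}{r!}\,r^{j+1}(cn^{-j})^{r-j-1},$$
which decreases faster than any power of $n$.

The rest is a deterministic induction on the number $d$ of coordinates. Recall that parallel sections of $K$ have maximal volume at the origin.

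*Case 1: $|I|<d$.* Let $K'$ be the projection of $K$ along $\mathbb R^I$. For $J$ disjoint from $I$, the body $K'\cap\mathbb R^J$ is the projection of $K\cap\mathbb R^{I\cup J}$. The inequality of Rogers and Shephard (1958) for the product of a section and the complementary projection gives
$$V_J(K')V_I(K)\le2^dV_{I\cup J}(K)\le2^dV_I(K).$$
By (i), at most $L_n$ of the grid flats parallel to $\mathbb R^I$ meet $C$. Each section of $C$ by such a flat lies in a translate of $2(K\cap\mathbb R^I)$, and is a point if $I=\varnothing$. Induction gives both bounds.

*Case 2: $|I|=d$.* Put $V=V(K)$. Let $\gamma\le1$ be the largest $t$ for which $V(tK)$ is attained by a set of fewer than $d$ coordinates. Then $V(tK)=t^dV\ge1$ for $t\ge\gamma$. Enclose $K$ in a parallelepiped contained in $cK$. Subdivide a translate of it containing $C$ dyadically, down to cells of relative size of order $\gamma$ that lie in translates of $\gamma K$. Case 1 applies to these cells and gives $\#C\le L_n\gamma^{-d}\gamma^dV$. This proves the first bound in dimension $d$.

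For $d=1$, the second bound now follows from (ii). Let $d\ge2$. The boundary of $C$ meets $O(t^{1-d})$ cells of relative size $t$. So $C$ is a disjoint union of $O(t^{1-d})$ whole cells of each dyadic size $t\gtrsim\gamma$ and of its intersections with $O(\gamma^{1-d})$ final cells. By (ii), the first bound and Case 1,
$$|Z(C)|\le L_n\Big[\sum_tt^{1-d}(t^dV)^{1/2}+\gamma^{1-d}(\gamma^dV)^{(d-1)/d}\Big].$$
Since $t^dV\gtrsim1$, every term in the bracket is $O(V^{(d-1)/d})$. There are $O(\log(2V))$ terms, so the bracket is $O(V^{d/(d+1)})$. □

The second estimate is sharp, and applies to sets whose proper sections are small.

**PROPOSITION 3.2.** *Let $k\ge3$ and $n^\delta\le t\le N$. Let $\mathscr R$ be a family of at most $n^c$ convex subsets of $[0,1]^k$, with $N|R|\lesssim t$ and $V_J(R)\le n^{-\delta}$ for all proper $J$. Then*
$$\Big\|\max_{R\in\mathscr R}\ \sup_{C\subset R\text{ convex}}|Z(C)|\Big\|_2\lesssim\Psi_k(t).$$

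PROOF. For proper $J$, the probability that $R$ contains a sunflower of type $J$ with $r$ points is at most $n^kV_J(R)^r$. Take $r$ to be a large constant. Then there is an event $\Omega$, determined by the grid, with $\Pr(\Omega^c)\le n^{-2k}$, on which each grid point of each $R$ conflicts with at most $c$ other points of $R$. The complement of $\Omega$ contributes at most $1$ to the norm.

On $\Omega$, greedy coloring splits the points of $R$ into boundedly many matchings. The products of signs on a matching are independent. Also, a Borel set $D$ contains a matching of size $j$ with probability at most $(N|D|)^j/j!$. These facts and Khinchin's inequality give, for $D,D'\subset R$ and $q\ge2$,
$$\|I_\Omega\,\#D\|_q\lesssim N|D|+q,\qquad\|I_\Omega(Z(D)-Z(D'))\|_q\lesssim(qN|D\triangle D'|)^{1/2}+q.\tag{3.1}$$

Put $H=t^{(k-1)/(k+1)}$ and $p=\log n$. Cover the convex subsets of $R$ by $e^{cH}$ brackets of volume $H/N$, and choose one convex set in each. By the first part of (3.1), the largest number of grid points in a bracket has $L_p$ norm $O(H)$ on $\Omega$. By Propositions 2.2 and 2.3, the maximum of $|Z|$ over the chosen sets has $L_p$ norm on $\Omega$ at most a constant times
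$$t^{1/2}(\gamma_2+p^{1/2})+H\lesssim\Psi_k(t).$$
Taking the maximum over $\mathscr R$ costs the bounded factor $(\operatorname{card}\mathscr R)^{1/p}$. □

## 4. The decomposition of a convex set.

In this section $k\ge2$, and all identities are on the unit cube.

(a) *Separating the normals.* For a closed convex set $C$ and a vector $e$,
$$I_C=I_{C+\mathbb R_+e}+I_{C-\mathbb R_+e}-I_{C+\mathbb Re}.$$
Applying this with each coordinate vector in turn writes $I_C$ as a signed sum of $3^k$ indicators of convex sets that are monotone in every coordinate. Reflections of the cube preserve the law of $Z$. It is therefore enough to consider nonempty $C\in\mathscr C_k$ that are lower sets in the cube.

Let $h$ be the support function of such a set, and let $A$ be the largest integer with $Nk^{-A(k+1)}\ge1$. Put $\theta(j)=k^{-2j}$ for $0\le j\le A$ and $\theta(A+1)=0$. For $a\in\{0,\dots,A+1\}^k$ and $x\in\mathbb R^k$, define
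$$\phi_a(x)=\max\Big\{\langle u,x\rangle-h(u):\ \sum_iu_i=1,\ 0\le u_i\le\theta(a_i)\Big\},\qquad g_a=I_{\{\phi_a>0\}}.$$
Then $g_0=1-I_C$. Call $a$ *feasible* if $\min_ia_i=0$. If it is not, there is no admissible $u$, and $\phi_a=-\infty$. If it is, then $\phi_a$ is convex and nondecreasing, $\partial\phi_a(x)$ is the set of maximizers, and
$$\phi_a(x+t\mathbf 1)=\phi_a(x)+t,\qquad\mathbf 1=(1,\dots,1).$$

With $\eta$ ranging over $\{0,1\}^k$, let $F_a=\sum_\eta(-1)^{|\eta|}g_{a+\eta}$. Telescoping gives
$$1-I_C=\sum_{a\in\{0,\dots,A\}^k}F_a-\sum_{\eta\ne0}(-1)^{|\eta|}g_{(A+1)\eta}.\tag{4.1}$$
Only feasible $a$ contribute to the first sum. Each function in the second is the indicator of the complement of a convex cylinder, parallel to an axis, and does not depend on $n$.

(b) *Plates.* Fix a feasible $a\in\{0,\dots,A\}^k$, and write $\bar a=\max_ia_i$. For $\bar a\le s\le A$ put
$$\rho=k^{-s},\qquad\theta_i=k^{-2a_i},\qquad\ell_i=k^{a_i}\rho,$$
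$$\Lambda=k^{a_1+\dots+a_k},\qquad v=\Lambda\rho^{k+1},\qquad M=\rho^{1-k}/\Lambda.$$
The *cells* of level $s$ are the boxes of the regular partition of $[0,1)^k$ with sides $\ell_i$. A *plate* of level $s$ is a nonempty set
$$R=\{x\in B:\ j\rho^2<\langle u,x\rangle\le(j+1)\rho^2\},$$
where $B$ is a cell, $j$ is an integer, $u\in\rho^2\mathbb Z^k$ and $\theta_i/k^2\le u_i\le\theta_i$. There are at most $e^{c(1+s)}$ plates.

A line parallel to the $i$th axis meets $R$ in length at most $k^2\ell_i^2$. Hence
$$V_J(R)\lesssim n^{|J|}\Big(\min_{i\in J}\ell_i\Big)\prod_{i\in J}\ell_i.$$
Since $\min_i\ell_i=\rho$ and $n\rho\ge1/\tau$, this gives, for proper $J$,
$$V_{[k]}(R)\lesssim Nv,\qquad V_J(R)\lesssim\tau N\rho^{k+1}\Lambda^{1+1/|J|},\qquad V_J(R)V_{J^c}(R)\lesssim Nv\Lambda\rho.\tag{4.2}$$
The same bounds hold for the symmetric body $\{|x_i|\le\ell_i\text{ for all }i,\ |\langle u,x\rangle|\le\rho^2\}$, a translate of which contains $R$.

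For $a+\eta$ feasible, we approximate $g_{a+\eta}$ by a function $g^s_\eta$ as follows. On a cell where $g_{a+\eta}$ is constant, leave it unchanged. On any other cell, take the tangent affine function of $\phi_{a+\eta}$ at the center, using the subgradient of least norm. Round its $k+1$ coefficients up to multiples of $\rho^2$, and let $g_\eta^s$ be the indicator that the result is positive. For infeasible $a+\eta$ let $g^s_\eta=0$. Put
$$F_a^s=\sum_\eta(-1)^{|\eta|}g_\eta^s,\qquad g_\eta^\infty=g_{a+\eta},\qquad F_a^\infty=F_a.$$

**PROPOSITION 4.1.** *For each $C$, $a$ and $s$ there is a list of $O(M)$ pairs $(R,\eta)$, in which the $R$ are plates of level $s$ and plates with the same $\eta$ are disjoint, with the following properties.*

(a) *If $s<s'\le A$ or $s'=\infty$, then*
$$F_a^{s'}-F_a^s=\sum_{(R,\eta)}(-1)^{|\eta|}(g_\eta^{s'}-g_\eta^s)I_R.$$
*The sets $R\cap\{g^s_\eta=0\}$ and $R\cap\{g_\eta^\infty=0\}$ are convex.*

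(b) $\int|g_\eta^s-g_\eta^\infty|\lesssim\rho^2$.

(c) *For $s\le s'\le A$, the function $g_\eta^{s'}I_R$ has at most $\exp\big(c(1+s')k^{(k-1)(s'-s)}\big)$ possible forms as $C$ varies.*

(d) *For $s=\bar a$, the function $F_a^{s}$ is a sum of $O(M)$ functions, each bounded by $2^kI_R$ for some plate $R$. They are drawn from a family of size at most $e^{c(1+s)}$ that does not depend on $C$.*

PROOF. *Step 1: the approximation error.* Let $\phi=\phi_{a+\eta}$ be feasible. For a cell $B$ put
$$w_B=\rho^2+\sum_i\ell_i\operatorname{osc}_B\partial_i\phi,$$
where the oscillation is taken over all subgradients at points of $B$. On $B$, the function $\phi$ is within $(k+2)w_B$ of its rounded tangent. Moreover $w_{B'}\le w_B$ for subcells $B'$. Consequently, for all $s'\ge s$, the functions $g^{s'}_\eta$ and $g_\eta^\infty$ agree on $B$ outside
$$E_B=\{x\in B:|\phi(x)|\le2^{k+1}w_B\}.$$
They agree on all of $B$ unless $B$ is a *boundary cell*, by which we mean a cell meeting $\{|\phi|\le2^{k+1}\rho^2\}$. We claim that
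$$\sum_{\text{boundary cells}}w_B\lesssim M\rho^2.\tag{4.3}$$

Define
$$\omega(x)=\sum_i\big[\phi(x+2k\ell_ie_i)+\phi(x-2k\ell_ie_i)-2\phi(x)\big].$$
Fix $x\in B$, and let $\tilde\phi$ be $\phi$ minus a tangent at $x$. By convexity, $0\le\tilde\phi\le\omega(x)$ on the box $\{y:|y_i-x_i|\le2\ell_i\}$. Hence every subgradient of $\tilde\phi$ on $B$ has $i$th coordinate at most $\omega(x)/\ell_i$ in absolute value. It follows that $w_B\le\rho^2+2k\omega(x)$.

Since $0\le\partial_i\phi\le\theta_i$, the $i$th term of $\omega$ has integral at most $(2k\ell_i)^2\theta_i=4k^2\rho^2$ along each line parallel to $e_i$. So $\int_{[0,2]^k}\omega\lesssim\rho^2$.

The oscillation of $\phi$ on a cell is at most $\sum_i\theta_i\ell_i\le k\rho$. Thus the union of the boundary cells lies in $\{|\phi|\le c\rho\}$. It therefore has $\gtrsim1/\rho$ disjoint translates along $\mathbf 1$ inside $[0,2]^k$. As $\omega$ is invariant under these translations, $\sum w_B|B|\lesssim\rho^3$. Since $|B|=\Lambda\rho^k$, this is (4.3).

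Integration along lines parallel to $\mathbf 1$ gives $|E_B|\lesssim|B|w_B/\rho$. Together with (4.3), this proves (b).

*Step 2: cancellation.* Call a coordinate $i$ with $a_i<A$ *idle* for $\eta$ on $B$ if every subgradient $u$ of $\phi_{a+\eta}$ on $B$ satisfies $u_i<\theta_i/k^2$. In that case changing $\eta_i$ changes neither $\phi$ nor $\partial\phi$ on $B$. If the constraint on $u_i$ is tightened, all the maximizers survive. If it is relaxed, no better or further maximizer appears, because the objective is concave and the constraint was slack at every maximizer.

Changing the first idle coordinate of $\eta$ is thus an involution that reverses $(-1)^{|\eta|}$ and preserves $\phi_{a+\eta}$ on $B$. It also preserves $g_\eta^{s'}$ on $B$ for all $s'\ge s$. So on $B$ the sums defining $F_a^{s'}$ may be restricted to the *active* $\eta$, those for which $a+\eta$ is feasible and no coordinate is idle.

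Let $\eta$ be active on $B$, and let $u$ be the subgradient at the center. Let $\tilde u_i$ be $\max(u_i,\theta_i/k^2)$, rounded up to a multiple of $\rho^2$. Then $\theta_i/k^2\le\tilde u_i\le\theta_i$, and $\ell_i|\tilde u_i-u_i|\le w_B$. For $a_i<A$ the last inequality holds because $i$ is not idle. For $a_i=A$ it holds because then $\theta_i=\rho^2$.

Hence $\phi-\langle\tilde u,\cdot\rangle$ oscillates by $O(w_B)$ on $B$, and $E_B$ is covered by $O(w_B/\rho^2)$ consecutive plates with normal $\tilde u$. List these plates for all $\eta$ and all boundary cells on which $\eta$ is active. By (4.3) the list has length $O(M)$, and (a) holds.

*Step 3: counting.* The subcells of level $s'$ in a cell fall into at most $k\cdot k^{(k-1)(s'-s)}$ diagonal chains. By monotonicity, along a chain $g_{a+\eta}$ is first identically $0$, then nonconstant on at most one subcell, and then identically $1$. The position of the change and one rounded tangent can be chosen in at most $e^{c(1+s')}$ ways. This proves (c).

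*Step 4: the first level.* Let $s=\bar a$. We show that $F_a^s$ vanishes outside the listed plates. For $s=0$ this is clear, since $|\phi|\le1$ on the cube.

For $s\ge1$, choose $i$ with $a_i=s$, so that $\theta_i=\rho^2$. Changing $\eta_i$ does not affect feasibility. It changes $\phi_{a+\eta}$ by at most $4\rho^2$ on the cube, as one sees by moving the mass $u_i$ to an unconstrained coordinate. Therefore, for fixed $x$, the function
$$\Phi(t)=\sum_\eta(-1)^{|\eta|}I_{\{\phi_{a+\eta}(x)>t\}}$$
vanishes outside a set of length at most $2^{k+1}\rho^2$. By Step 2, this sum too may be restricted to the active $\eta$. If $x$ is in no listed plate, $\Phi$ is then constant on $|t|\le2^{k+1}\rho^2$, and hence zero there. So $F^s_a(x)=F_a(x)=\Phi(0)=0$.

Now order the $\eta$. To each listed $(R,\eta)$ assign the restriction of $F_a^s$ to the part of $R$ not covered by the plates of earlier $\eta$. In a given cell the plates of one $\eta$ form a single slab. Each restriction is thus described by boundedly many parameters, each with at most $e^{c(1+s)}$ values. This proves (d). □

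## 5. Upper bounds and the central limit theorem.

**THEOREM 5.1.** *For every $k\ge1$, $\big\|\,\|Z\|_{\mathscr C_k}\big\|_2\lesssim\Psi_k(N)$.*

PROOF. For $k=1$, order the points and use Doob's inequality. Let $k\ge2$. For a function $F$ depending on $C$, write $\mathcal N(F)=\|\sup_C|Z(F)|\|_2$.

By induction, the constant and the cylinders in (4.1) contribute
$$O\big(n^{1/2}\Psi_{k-1}(n^{k-1})\big)=O(\Psi_k(N)).$$
It remains to bound $\sum_a\mathcal N(F_a)$. This sum has at most $L_n$ terms.

By Proposition 4.1(a) and (c), $F_a^{s+1}-F_a^s$ is a sum of $O(M)$ functions supported on plates and drawn from a family of size at most $e^{c(1+s)}$. Use (2.1) with $q=2+s$, and then (4.2). This gives
$$\mathcal N(F_a^{s+1}-F_a^s)\lesssim(1+s)^kN^{1/2}\rho^{(3-k)/2}\big(\Lambda^{-1/2}+\tau^{1/2}\big).\tag{5.1}$$
By Proposition 4.1(d), the same bound with $s=\bar a$ holds for $\mathcal N(F_a^{\bar a})$.

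At level $A$ we have $N\rho^{k+1}\asymp1$. By (4.2) and Proposition 3.1, with probability at least $1-n^{-2k}$ every convex subset $D$ of every plate of this level satisfies
$$|Z(D)|\le L_n\big(\Lambda^{k/(k+1)}+\tau^{1/2}\Lambda\big).$$
Proposition 4.1(a) then gives
$$\mathcal N(F_a-F_a^A)\le L_nN^{(k-1)/(k+1)}\big(\Lambda^{-1/(k+1)}+\tau^{1/2}\big).\tag{5.2}$$

*The case $k=2$.* At most $(1+s)^2$ indices $a$ have $\bar a\le s$. So (5.1) and (5.2) give
$$\sum_a\mathcal N(F_a)\lesssim n\sum_{s\ge0}(1+s)^42^{-s/2}+L_nn^{2/3}\lesssim n.\tag{5.3}$$

*The case $k\ge3$.* We have
$$N^{1/2}\rho^{(3-k)/2}=N^{(k-1)/(k+1)}(N\rho^{k+1})^{-(k-3)/(2k+2)}.\tag{5.4}$$
By (5.1) and (5.2), the indices with $\Lambda>n^\delta$ therefore contribute at most $L_nn^{-c}N^{(k-1)/(k+1)}$.

Let $\Lambda\le n^\delta$, and let $s_1$ be the last level with $N\rho^{k+1}\ge n^\delta$. Then $\bar a\le s_1\le A$. By (4.2), plates of level $s_1$ have $V_J\lesssim n^{-2\delta}$ for proper $J$. Proposition 3.2 applies with $t=Nv$ and yields
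$$\mathcal N(F_a-F_a^{s_1})\lesssim M\Psi_k(Nv)\lesssim\Lambda^{-2/(k+1)}\Psi_k(N).$$
Since $\sum_a\Lambda^{-c}<\infty$ for each $c>0$, only the terms $F_a^{s_1}$ are left. For $k\ge4$, (5.1) and (5.4) show that their total is at most $L_nn^{-c}\Psi_k(N)$. This finishes that case.

*The remaining levels for $k=3$.* Let $s_2=\max\{1,8(a_1+a_2+a_3)\}$, which is at most $s_1$. By (5.1),
$$\mathcal N(F_a^{s_2})\lesssim(1+\log\Lambda)^4\Lambda^{-1/2}N^{1/2},$$
and this is summable in $a$. From $s_2$ to $s_1$ we proceed in steps $s\to s'=\min\{s_1,\lceil(1+\delta/20)s\rceil\}$. It suffices to prove that
$$\mathcal N(F_a^{s'}-F_a^s)\lesssim\Lambda^{-1/2}N^{1/2}s^{3/4}.\tag{5.5}$$
Indeed, the successive values of $s$ grow geometrically and are $O(\log n)$, so the sum of the $s^{3/4}$ is $O((\log n)^{3/4})$.

Put $b=9^{s'-s}$ and $H=csb$, with $c$ large. Here $\Lambda\le\min(n^\delta,\rho^{-1/8})$, $Nv\ge n^\delta$ and $\rho\ge1/n$. So (4.2) gives $\Gamma(R)^2\lesssim Nv\rho^\delta$ for the plates of level $s$. Also $b\le9\rho^{-\delta/10}$. Consequently
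$$H^3\,\Gamma(R)\lesssim(Nv)^{1/2}.\tag{5.6}$$

For each plate $R$ choose a family $T_R$ of at most $e^{cb}$ convex subsets of $R$, including $\varnothing$, such that each convex subset of $R$ differs from one of them by volume at most $v/b$. Let $\mathscr D_R$ consist of all possible sets $R\cap\{g^s_\eta=0\}$ and $R\cap\{g^{s'}_\eta=0\}$. By Proposition 4.1(c), it has at most $e^H$ members. Define
$$\xi_1=\max_R\max_{D'\in T_R}|Z(D')|,\qquad\xi_2=\max_R\max_{D\in\mathscr D_R,\,D'\in T_R}\frac{|Z(D)-Z(D')|}{(HN|D\triangle D'|)^{1/2}+(Nv)^{1/2}}.$$
Apply (2.2), (5.6) and Propositions 2.2 and 2.3 with $p=1+s$. Since there are at most $e^{cs}$ plates, we get $\|\xi_1\|_2\lesssim(Nv)^{1/2}s^{3/4}$. Applying (2.2) with $q=H$, and (5.6), gives $\|\xi_2\|_2\lesssim1$.

In Proposition 4.1(a), approximate each of the two sets belonging to $(R,\eta)$ by a member of $T_R$. One of the two is convex. The other differs from the convex set $R\cap\{g_\eta^\infty=0\}$ by volumes whose sum over the list is $O(\rho^2/b)=O(Mv/b)$, by Proposition 4.1(b) at level $s'$. Thus the total volume of all the approximation errors is $O(Mv/b)$. By Cauchy–Schwarz,
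$$|Z(F_a^{s'}-F_a^s)|\lesssim M\xi_1+M\xi_2(Nv)^{1/2}\big((H/b)^{1/2}+1\big).$$
Since $H/b=cs$ and $M(Nv)^{1/2}=\Lambda^{-1/2}N^{1/2}$, this proves (5.5). □

The function $f_C=P^{m-k}S_mI_C$ is an average of indicators of $k$-dimensional sections of $C$, and $\Pi_k^n(C)=U_k^n(\pi_{k,k}f_C)$. These sections belong to $\mathscr C_k$. Theorem 5.1 and Proposition 1.1(a) therefore give, for all $m\ge k$,
$$\big\|\,\|\Pi_k^n\|_{\mathscr C_m}\big\|_2\lesssim r_k(n).\tag{5.7}$$

**THEOREM 5.2.** *For $k=1,2$ and every $m\ge k$, the process $n^{k/2}\Pi_k^n$ converges in law in $l^\infty(\mathscr C_m)$ to a Gaussian chaos process of order $k$ with a Radon law.*

PROOF. We claim that for each $\epsilon>0$ there are a finite set $\mathscr G$ of bounded functions and a Borel map $D\mapsto G_D$ from $\mathscr C_k$ to $\mathscr G$ such that
$$\limsup_{n\to\infty}n^{-k/2}\big\|\sup_D|Z(I_D-G_D)|\big\|_2\le\epsilon.\tag{5.8}$$

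For $k=1$, round the endpoints of the interval to a mesh of width $1/j$. Doob's inequality on each interval of the mesh bounds the fourth moment of the error by $cj\big((n/j)^2+n/j\big)$. Take $j$ large.

For $k=2$, use (4.1), and treat the cylinders as in the case $k=1$. Replace $\sum_aF_a$ by $\sum_{\bar a\le S}F_a^S$. For fixed $S$ and large $n$, the latter has finitely many forms and does not depend on $n$. As in (5.3), the error is at most
$$cn\sum_{s\ge S}(1+s)^42^{-s/2}+L_nn^{2/3}.$$
Taking $S$ large proves the claim.

Averaging over sections, (5.8) extends to the functions $f_C$, with approximants in the convex hull of $\mathscr G$. By Proposition 1.1(a), $n^{k/2}\Pi_k^n$ is asymptotically within $O(\epsilon)$, in mean and uniformly in $C$, of a fixed bounded linear image of the vector
$$\big(n^{k/2}U_k^n(\pi_{k,k}G)\big)_{G\in\mathscr G}.$$
This vector is bounded in $L_2$. Hence the process is asymptotically tight, and its finite dimensional distributions converge. □

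## 6. Lower bounds and the order of the projections.

Let $k\ge3$ and $\kappa=1/(4(k-1))$. Call a finite set $\mathscr G$ *admissible* if it contains $0$ and consists of $C^2$ functions with compact support in $(0,1)^{k-1}$ whose Hessians have operator norm at most $\kappa$. Such functions are bounded by $1$. Put
$$\chi_g(x,y)=I_{\{0<y\le g(x)\}}-I_{\{g(x)<y\le0\}}.$$
Let $Y_t(g)$ be the sum of $\chi_g$, with independent random signs, over a Poisson process of intensity $t$ on $[0,1]^{k-1}\times[-1,1]$.

The next construction follows the pattern of the known lower bounds for grid matching, in which refinement stops where the slope has become too large. Here it stops according to the Hessian.

**LEMMA 6.1.** *If $k=3$ and $t$ is large, there is an admissible $\mathscr G$ with $E\max_{g\in\mathscr G}Y_t(g)\gtrsim\Psi_3(t)$.*

PROOF. Choose a nonzero $C^3$ function $\psi$ with compact support in $(0,1)^2$ whose copies $\psi_Q$, translated and dilated to the dyadic squares $Q$, are orthogonal. A product of two suitably shifted and contracted Daubechies wavelets will do. Normalize it so that $|\psi|\le1$ and its Hessian is bounded by $1$ and is $1$-Lipschitz.

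Let $r$ be the largest integer with $4^r\le t^{1/5}$, and let $\epsilon=\kappa/(8\sqrt r)$. Take independent signs $\sigma_Q$. Define $g_0=0$ and, for $j<r$,
$$g_{j+1}=g_j+\epsilon4^{-j}\sum_{Q\text{ of side }2^{-j}}\zeta_Q\psi_Q.$$
Here $\zeta_Q=\sigma_Q$ if the Hessian of $g_j$ at the center of $Q$ has norm at most $\kappa/2$, in which case $Q$ is called *alive*. Otherwise $\zeta_Q=0$.

The Hessian of $g_j$ is $\epsilon2^j$-Lipschitz. On an alive square that of $g_{j+1}$ is therefore at most $\kappa/2+3\epsilon\le\kappa$, and elsewhere it is unchanged. So the possible values of $g_r$, together with $0$, form an admissible set $\mathscr G$, with $\log\operatorname{card}\mathscr G\le4^r$. Let $\mu$ be the law of $g_r$.

At a fixed point the Hessians form a martingale whose increments have squared Hilbert–Schmidt norm at most $2\epsilon^2$. Each square is thus alive with probability at least $7/8$. For each $j$, with probability at least $3/4$, at least half the squares of side $2^{-j}$ are alive.

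Fix $j$ and a function $g'$ with this last property. Let $d(g,g')=(\int|g-g'|)^{1/2}$. Testing $g-g'$ against $\sum_Q\operatorname{sgn}(\zeta_Q-\zeta'_Q)\psi_Q$ gives
$$d(g,g')^2\ge\epsilon16^{-j}\Big(\int\psi^2\Big)\operatorname{card}\{Q\text{ of side }2^{-j}:\zeta_Q\ne\zeta_Q'\}.$$
If $Q$ is alive for $g'$ and $\sigma_Q\ne\zeta'_Q$, then $\zeta_Q\ne\zeta_Q'$. Hoeffding's inequality shows that the ball $B(g',c\epsilon^{1/2}2^{-j})$ has $\mu$-measure at most $\exp(-4^j/16)$, for a small constant $c$.

Let $W$ be white noise. The Gaussian process $W(\chi_g)$ has canonical distance $d$. We use the majorizing measure theorem in the form of Fernique's functional [Talagrand (2021), Chapters 2 and 3], which is the first inequality below and holds for every probability $\mu$:
$$E\max_gW(\chi_g)\gtrsim\int\!\!\int_0^\infty\Big(\log\frac1{\mu(B(g',x))}\Big)^{1/2}dx\,d\mu(g')\gtrsim r\epsilon^{1/2}\gtrsim r^{3/4}.$$

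It remains to compare $Y_t$ with $t^{1/2}W(\chi_\cdot)$, which we do by Lindeberg's method with a smoothed maximum, as in Chatterjee (2005). The function $F(y)=\beta^{-1}\log\sum_ge^{\beta y_g}$ is within $4^r/\beta$ of the maximum. Its third derivative in any direction of sup norm at most $1$ is $O(\beta^2)$.

The process $u\mapsto Y_u$ is compound Poisson, with rate $2$ and symmetric jumps of sup norm at most $1$. Let $W_u$ be an independent Brownian motion with the same covariance. Taylor's formula bounds the derivative of $u\mapsto EF(Y_u+W_{t-u})$ by $c\beta^2$. The two expected maxima therefore differ by $O(t\beta^2+4^r/\beta)$. With $\beta=t^{-4/15}$, this is $O(t^{7/15})=o(t^{1/2})$. □

**THEOREM 6.2.** *For every $k\ge1$, $E\|Z\|_{\mathscr C_k}\gtrsim\Psi_k(N)$.*

PROOF. For $k\le2$, take $C=[0,1]^k$. For $k=3$, let $t=n^\delta$ and take $\mathscr G$ from Lemma 6.1. For $k\ge4$, let $t=1$ and let $\mathscr G$ be admissible with two elements, so that $E\max_gY_1(g)$ is a positive constant. Define $\rho$ by $N\rho^{k+1}=t$.

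The function $f_0(x)=\frac\kappa2\sum_{i<k}(1+x_i)^2$ on $[0,1]^{k-1}$ has values in $[1/8,1/2]$, partial derivatives at least $\kappa$, and Hessian $\kappa$ times the identity. Choose $\asymp\rho^{1-k}$ disjoint cubes $Q=x_Q+(0,\rho)^{k-1}$ in its domain. On each one, add to $f_0$ a function $\rho^2g_Q((x-x_Q)/\rho)$ with $g_Q\in\mathscr G$. The result is convex for every choice of the $g_Q$. Comparing its epigraph with that of $f_0$ gives, almost surely,
$$2\|Z\|_{\mathscr C_k}\ge\sum_Q\max_{g\in\mathscr G}Z(\chi_g\circ\Theta_Q),\qquad\Theta_Q(x,y)=\Big(\frac{x-x_Q}\rho,\ \frac{y-f_0(x)}{\rho^2}\Big),\tag{6.1}$$
where $\chi_g$ is extended by zero. The map $\Theta_Q$ carries $N$ times Lebesgue measure on
$$R_Q=\{(x,y):x\in Q,\ |y-f_0(x)|\le\rho^2\}$$
to $t$ times Lebesgue measure. The lower bound on the derivatives of $f_0$ gives $V_J(R_Q)\lesssim n^{|J|}\rho^{|J|+1}\le t\tau$ for proper $J$.

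We now use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose that each of finitely many indicators $I_\alpha$ is independent of the family of those outside a neighborhood $B_\alpha\ni\alpha$. Then their joint law is within total variation distance
$$4\sum_\alpha\sum_{\beta\in B_\alpha}\big(EI_\alpha\,EI_\beta+I_{\{\beta\ne\alpha\}}EI_\alpha I_\beta\big)$$
of that of independent Poisson variables with the same means.

Partition $R_Q$ into the atoms generated by the functions $\chi_g\circ\Theta_Q$. Let $I_\alpha$ indicate that a given grid point falls in a given atom and carries a given sign. Let $B_\alpha$ consist of the indicators for the same or a conflicting grid point. The distance is then $O(t^2/n+t^2\tau)=O(t^2\tau)$.

Each maximum in (6.1) is nonnegative, and $\|\max_gY_t(g)\|_2\lesssim t$. Coupling and Cauchy–Schwarz show that each maximum has expectation at least
$$E\max_gY_t(g)-ct^2\tau^{1/2}=E\max_gY_t(g)-o(1).$$
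Multiplying by the number of cubes, which is of order $(N/t)^{(k-1)/(k+1)}$, completes the proof. □

We can now answer the question of Section 1.

**THEOREM 6.3.** *Let $P$ have a density on $[0,1]$ bounded above and away from zero, and fix $1\le k\le m$. Then*
$$E\|\Pi_k^n\|_{\mathscr C_m}\asymp\big\|\,\|\Pi_k^n\|_{\mathscr C_m}\big\|_2\asymp r_k(n),$$
*with $r_k(n)$ as in (1.2). The process $n^{k/2}\Pi_k^n$ satisfies the CLT in $l^\infty(\mathscr C_m)$ if and only if $k\le2$. For $k\ge3$ its norm is not bounded in probability.*

PROOF. The orders follow from (5.7), Theorem 6.2 and Proposition 1.1(b). By the Paley–Zygmund inequality, $\Pr\{\|\Pi_k^n\|_{\mathscr C_m}\ge cr_k(n)\}\ge c$. For $k\ge3$ we have $n^{k/2}r_k(n)\to\infty$. The case $k\le2$ is Theorem 5.2. □

Since $r_{k+1}(n)=o(r_k(n))$, we obtain the following from (1.1).

**COROLLARY 6.4.** *Under the hypotheses of Theorem 6.3, the expected supremum over $\mathscr C_m$ of the remainder in (1.1) after $k-1$ terms has order $r_k(n)$. For every $m\ge2$, both*
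$$n^{1/2}(U_m^n-P^m)\qquad\text{and}\qquad n(U_m^n-P^m-m\Pi_1^n)$$
*converge in law in $l^\infty(\mathscr C_m)$.*

Finally, the arguments for $k=3$ apply to independent points.

**COROLLARY 6.5.** *If $\nu_n$ is the empirical measure of $n$ independent uniform points in $[0,1]^3$, then*
$$E\sup_{C\in\mathscr C_3}\big|\nu_n(C)-|C|\big|\asymp n^{-1/2}(\log n)^{3/4}.$$

PROOF. Let $\mathcal R(n)$ be the expected supremum over $\mathscr C_3$ of the absolute value of the Rademacher sum on these points. By symmetrization and desymmetrization, it is enough to prove $\mathcal R(n)\asymp\Psi_3(n)$.

The inequalities (3.1) hold for this sum, with $N=n$ and no exceptional event. The last paragraph of the proof of Proposition 3.2, with $R=[0,1]^3$, then gives the upper bound.

The function $\mathcal R$ is nondecreasing and subadditive, so its average over a Poisson sample size of mean $n$ is at most $2\mathcal R(n)$. For the Poisson sample, use (6.1) with a single square of side $\rho=1/4$, and Lemma 6.1 with $t=n\rho^4$. This gives the lower bound. □
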